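# Fourier Features for Threshold Functions and Bohr's Problem on Sine Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper studies the number of positively weighted Fourier features needed to approximate all threshold functions on $n$ points uniformly. Random sampling of frequencies uses $O(\ln^3 n)$ features, and we show that every choice of frequencies and positive weights needs $(\ln n)^{3-o(1)}$. The bound is derived from a general inequality: if a sum of $d$ sines with positive coefficients is bounded by $1$, then the coefficients add up to at most $d^{1/3+o(1)}$. The same inequality shows that the exponent in Bohr's problem on sine sums equals $2/3$.

## 1 INTRODUCTION

Paper [RR07] approximates a shift-invariant kernel by sampling frequencies from its spectrum. Later work replaces sampling by quadrature rules with positive weights (see [DDR17]) in order to use fewer frequencies. It is natural to ask how much a careful choice of frequencies and weights can save.

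We study this question for the kernel $\operatorname{sgn}(x-t)$ on $n$ points. To approximate it is to represent all threshold functions (decision stumps) by linear predictors over a common set of features. Such representations are used, for example, in the construction of omnipredictors for regression in [GOR+24]. The least possible number of features is the approximate rank of the triangular sign matrix. Paper [ALSV13] places it between $\ln^2 n$ and $\ln^3 n$, up to constant factors, and leaves the gap open; see also [KMR18]. Random Fourier features attain the upper end.

In this paper we close the gap in the exponent for Fourier features with positive weights. We show in Sect. 4 that $(\ln n)^{3-o(1)}$ frequencies are necessary, even if they may be arbitrary real numbers in $(0,\pi)$. Thus sampling is optimal up to a factor of $(\ln n)^{o(1)}$. The proof uses the positivity of the weights, and we do not determine the approximate rank for unrestricted features.

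The lower bound has to overcome an old obstacle. Paper [Boh52] asks how small the maximum of $|\sin\omega_1x+\dots+\sin\omega_dx|$ can be for distinct positive integers $\omega_i$. Parseval's identity gives a lower bound of order $d^{1/2}$, and a random construction in [Bou84] achieves $O(d^{2/3})$. The best lower bound known to us, from [Kon97], improves on Parseval's identity by less than a logarithmic factor. The exponents $1/2$ and $2/3$ correspond to the exponents $2$ and $3$ in the problem about thresholds.

Our main result is Theorem 1, stated and proved in Sect. 3. It applies to every bounded sine sum with positive coefficients, whatever its bandwidth and whatever function it approximates. In Subsect. 3.5 we deduce that the exponent in Bohr's problem is $2/3$.

## 2 PRELIMINARIES

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.1 Fourier features

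**Definition 1.** Let $D(n,\varepsilon)$ be the least $d$ for which there are frequencies $\omega_1,\dots,\omega_d\in(0,\pi)$ and weights $b_1,\dots,b_d>0$ such that
$$\Big|\sum_{i=1}^d b_i\sin\omega_i(x-t)-\operatorname{sgn}(x-t)\Big|\le\varepsilon\qquad\text{for all }x,t\in\{1,\dots,n\}.$$

For each threshold $t$, the sum is a linear combination of the $2d$ features $\cos\omega_ix$ and $\sin\omega_ix$. The sampling argument of [RR07] gives an upper bound.

**Proposition 1.** *For $n\ge2$ and $0<\varepsilon<1$ we have $D(n,\varepsilon)\le C\varepsilon^{-2}\ln^3n$.*

*Proof.* For integers $|z|<n$, the discrete sine transform gives
$$\operatorname{sgn}z=\sum_{0<\nu<n,\ \nu\text{ odd}}\frac2n\cot\frac{\pi\nu}{2n}\,\sin\frac{\pi\nu z}{n}.$$
The coefficients are positive and their sum $\beta$ is at most $C\ln n$. Draw $d$ frequencies independently, with probabilities proportional to the coefficients, and give each the weight $\beta/d$. By Hoeffding's inequality, the error exceeds $\varepsilon$ at some $z$ with probability at most $2n\exp(-d\varepsilon^2/(2\beta^2))$. □

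### 2.2 Sine sums

Let $\mathcal B(d)$ be the infimum of $\max_x|\sum_{\omega\in\Omega}\sin\omega x|$ over sets $\Omega$ of $d$ positive integers.

**Proposition 2 ([Kon97], [Bou84]).** *For $d\ge3$,*
$$c\,(d\ln d/\ln\ln d)^{1/2}\le\mathcal B(d)\le Cd^{2/3}.$$

We will need the fact that a bounded sine sum with positive coefficients has little weight in any one octave.

**Lemma 1.** *If $f(x)=\sum_{\omega\in\Omega}b_\omega\sin\omega x$, all $b_\omega>0$, and $|f|\le1$, then $\sum_{y\le\omega\le2y}b_\omega\le4$ for every $y>0$.*

*Proof.* The function $\sum b_\omega e^{-\omega u}\sin\omega x$ is the convolution of $f$ with the Poisson kernel of the half-plane at height $u$. The derivative of that kernel has $L_1$ norm $2/(\pi u)$. Differentiating at $x=0$ gives $\sum b_\omega\,\omega u\,e^{-\omega u}\le1$. Take $u=1/y$ and note that $te^{-t}>1/4$ on $[1,2]$. □

### 2.3 Affinity

Let $0<\lambda<1$ and $s\in\mathbb R$. For a real random variable $Z$ with density $h$, put
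$$A_\lambda(Z,s)=\int h(z)^{1-\lambda}h(z+s)^\lambda\,dz=\mathbf E\left(\frac{h(Z+s)}{h(Z)}\right)^{\lambda}.$$
If $Z'$ is independent of $Z$, then $Z+Z'$ has density $\mathbf E\,h(\cdot-Z')$, and Hölder's inequality gives
$$A_\lambda(Z,s)\le A_\lambda(Z+Z',s)\le1.\tag{1}$$
If $U$ is uniform on $[0,w]$, then
$$A_\lambda(U,s)=(1-|s|/w)_+.\tag{2}$$

## 3 SPARSE SINE SUMS

**Theorem 1.** *Let $\Omega$ be a set of $d\ge3$ positive integers and let $f(x)=\sum_{\omega\in\Omega}b_\omega\sin\omega x$, where all $b_\omega>0$. Then*
$$\sum_{\omega\in\Omega}b_\omega\le d^{1/3}\exp\big(C\sqrt{\ln d\,\ln\ln d}\,\big)\max_x|f(x)|.$$

The proof takes a random integer combination $N$ of the frequencies and blurs it by noise at many scales. At each scale we add a rare jump to the right. The jump makes a shift by $+\omega$ hard to detect and has almost no effect on a shift by $-\omega$. Summing this asymmetry over scales gives an entire function $\Theta(\lambda)$. The boundedness of $f$ makes $\Theta$ small near $\lambda=0$, while the low entropy of $N$ makes it large at a slightly bigger $\lambda$.

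Several ingredients adapt known ideas. The gain over Parseval's identity in Lemma 2 is analogous to the logarithmic gain in the rank bound of [Alo09]. Lemma 3 is in the spirit of the estimate of the $K$-convexity constant in [Pis80]. Lemma 4 is a polynomial form of the bound on triangular truncation from [KP70]. Distributing entropy among scales, as in Lemma 6, is a standard device (see [Hoc14]).

### 3.1 Random frequencies

Normalize $\max|f|=1$ and put $\beta=\sum b_\omega$. Parseval's identity gives $\beta\le\sqrt{2d}$. Hence we may assume that $d$ exceeds a large absolute constant, and we may also assume that $\beta\ge d^{1/3}$. Put
$$L=\ln d,\quad\lambda_1=(L\ln L)^{-1/2},\quad\delta=\tfrac12e^{-10/\lambda_1},\quad p=\frac{\delta\beta}{10^8dL},\quad K=2^{16}.$$
Then $1/d\le p\le1/3$. For $\omega\in\Omega$ let $c_\omega=b_\omega$ and $c_{-\omega}=-b_\omega$. Sums over $s$ range over $\pm\Omega$, so that $\sum_sc_se^{isx}=2if(x)$.

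Let $g_\omega$, $\omega\in\Omega$, be independent integers with $\Pr(g_\omega=m)=\frac{1-p}{1+p}p^{|m|}$, and let
$$N=\sum_{\omega\in\Omega}g_\omega\omega.$$
The distribution $\mu$ of $N$ is positive on the subgroup $G\subseteq\mathbb Z$ generated by $\Omega$. Changing one $g_\omega$ by $1$ shows that
$$p\le\mu(x+s)/\mu(x)\le1/p\qquad(x\in G,\ s\in\pm\Omega).\tag{3}$$
The entropy of $N$ is at most the sum of the entropies of the $g_\omega$, and so
$$\mathbf E\ln\frac1{\mu(N)}\le d\left(\ln\frac{1+p}{1-p}+\frac{2p}{1-p^2}\ln\frac1p\right)\le5dpL.\tag{4}$$

We now choose the scales. Fix $\sigma\in\{0,\dots,95\}$. The intervals $(y/K^3,\,yK^3]$ with $y=2^\sigma K^{6i}$, $i\in\mathbb Z$, partition $(0,\infty)$. Let $y_1>\dots>y_k$ be those $y$ whose intervals meet $\Omega$; thus $k\le d$. Call $\omega$ *good* if $\omega\in(y_l,2y_l]$ for some $l$. Every $\omega$ is good for exactly one $\sigma$, so we can choose $\sigma$ with
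$$\sum_{\omega\text{ good}}b_\omega\ge\beta/96.\tag{5}$$

Let $U_l$ be uniform on $[0,y_l/K]$. Let $V_l$ equal $0$ with probability $1-1/K$ and be uniform on $[0,3y_l]$ otherwise. These variables are independent of each other and of $N$. Put $J=2k+1$ and
$$(\xi_1,\dots,\xi_{2k})=(V_1,U_1,\dots,V_k,U_k),\qquad W_j=\sum_{i\ge j}\xi_i,\qquad Z_j=N+W_j\quad(1\le j\le J).$$
Thus $Z_J=N$, and we set $h_J=\mu$. For $j<J$ the variable $W_j$ has a density $\kappa_j$, and $Z_j$ has the density $h_j(z)=\sum_x\mu(x)\kappa_j(z-x)$. For $s\in\pm\Omega$ define
$$r_0(s)=1,\qquad r_j(s)=h_j(Z_j+s)/h_j(Z_j)\quad(1\le j\le J).$$
By (3), $p\le r_j(s)\le1/p$ almost surely.

The sequence $r_0(s),\dots,r_J(s)$ is a martingale with respect to $Z_1,\dots,Z_J$. Indeed, replacing $N$ by $N-s$ changes the density of $Z_j$ to $h_j(\cdot+s)$ and does not change the conditional distribution of $Z_1,\dots,Z_{j-1}$ given $Z_j$. Hence $r_j(s)$ is the likelihood ratio of $(Z_1,\dots,Z_j)$ for this replacement.

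Finally, define the entire functions
$$S_\lambda(s)=\sum_{l=1}^k\big(\mathbf E\,r_{2l-1}(s)^\lambda-\mathbf E\,r_{2l}(s)^\lambda\big),\qquad\Theta(\lambda)=\sum_{\omega\in\Omega}b_\omega\big(S_\lambda(\omega)-S_\lambda(-\omega)\big).$$

### 3.2 Upper bounds

**Lemma 2.** *For every $a\ge0$ and every function $\Phi:G\to\mathbb R$,*
$$\Big|\sum_sc_s\,\mathbf E\big[r_J(s)^{-a}e^{i(\Phi(N+s)-\Phi(N))}\big]\Big|\le2p^{-1/2-a}.$$

*Proof.* The operator $\psi\mapsto\sum_sc_s\psi(\cdot+s)$ on $l_2(\mathbb Z)$ has the Fourier multiplier $2if$, so its norm is $2$. For real $\tau$, evaluate its quadratic form at the unit vector equal to $\mu(x)^{1/2+i\tau}e^{i\Phi(x)}$ on $G$ and to $0$ elsewhere. We obtain
$$\Big|\sum_sc_s\,\mathbf E\big[r_J(s)^{1/2+i\tau}e^{i(\Phi(N+s)-\Phi(N))}\big]\Big|\le2.$$
Multiply the sum by $p^{-i\tau}$ and average over $\tau$ with the Cauchy distribution of scale $1/2+a$. For $r\ge p$, the average of $r^{1/2}(r/p)^{i\tau}$ is $r^{1/2}(r/p)^{-1/2-a}=p^{1/2+a}r^{-a}$. □

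For $z\in\mathbb C^J$ put
$$M(z)=\sum_sc_s\,\mathbf E\prod_{j=1}^J\left(\frac{r_j(s)}{r_{j-1}(s)}\right)^{z_j}.$$

**Lemma 3.** *If $\|z\|_\infty\le1/L$, then $|M(z)|\le41p^{-1/2}$.*

*Proof.* Let $a=1/L$ and write $z_j=-a+2a\theta_j+i\tau_j$ with $\theta_j\in[0,1]$ and real $\tau_j$. The function
$$m(\zeta)=M\big((-a+\zeta\theta_j+i\tau_j)_{j}\big)$$
is entire and bounded on the strip $0\le\operatorname{Re}\zeta\le1$.

Suppose that $\operatorname{Re}\zeta=0$. The product in the definition of $M$ then equals $r_J(s)^{-a}\exp(i\sum_jt_j\ln r_j(s))$ for some real $t_j$ that do not depend on $s$. Condition on the $\xi_i$ and put $\Phi(x)=\sum_jt_j\ln h_j(x+W_j)$. This function is finite on $G$ almost surely, because $h_j(x+W_j)\ge\mu(x)\kappa_j(W_j)>0$ for $j<J$. Lemma 2 gives $|m(\zeta)|\le2p^{-1/2-a}$.

Suppose that $\operatorname{Re}\zeta=1$. By the martingale property and Jensen's inequality, $(r_j/r_{j-1})^{\theta_j}$ has conditional expectation at most $1$ given $Z_1,\dots,Z_{j-1}$. Since $r_J^{-a}\le p^{-a}$, we get $|m(\zeta)|\le2\beta p^{-a}$.

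The three-lines theorem now gives
$$|M(z)|=|m(2a)|\le2p^{-1/2-a}\beta^{2a}\le2e^3p^{-1/2},$$
where we used $p\ge1/d$ and $\beta\le d$. □

Let $\mathbf 1_j\in\mathbb C^J$ consist of $j$ ones followed by zeros. The next lemma is proved in Appendix A.

**Lemma 4.** *Let $H$ be an entire function on $\mathbb C^J$ such that $|H(z)|\le X$ whenever $\|z\|_\infty\le a$. If $|\lambda|\le a/(2e(2+\ln J))$, then*
$$\sum_{j=1}^J|H(\lambda\mathbf 1_j)-H(\lambda\mathbf 1_{j-1})|\le X.$$

**Lemma 5.** *Let $\lambda_0=1/(11L^2)$. For complex $\lambda$,*

(i) *if $|\lambda|\le\lambda_0$, then $|\Theta(\lambda)|\le41p^{-1/2}$;*

(ii) *if $|\lambda|\le1$, then $|\Theta(\lambda)|\le4\beta e^{2|\lambda|L}$.*

*Proof.* We have $M(\lambda\mathbf 1_j)=\sum_sc_s\mathbf E\,r_j(s)^\lambda$, and therefore
$$\Theta(\lambda)=\sum_l\big(M(\lambda\mathbf 1_{2l-1})-M(\lambda\mathbf 1_{2l})\big).$$
Since $2+\ln J\le2L$, part (i) follows from Lemmas 3 and 4.

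For part (ii), put $Q=2|\lambda|e^{|\lambda|L}$. On $[p,1/p]$, the second derivative of $r^\lambda$ has modulus at most $Q/r^2$, which is $Q$ times the second derivative of $-\ln r$. Expand both functions about $r_{j-1}$ by Taylor's formula with integral remainder. The linear terms have zero expectation, so
$$|\mathbf E\,r_j^\lambda-\mathbf E\,r_{j-1}^\lambda|\le Q\,(\mathbf E\ln r_{j-1}-\mathbf E\ln r_j).$$
The sum over $j$ is at most $Q\,\mathbf E\ln(1/r_J)\le QL\le2e^{2|\lambda|L}$. It remains to use $\sum_s|c_s|=2\beta$. □

### 3.3 Lower bound

In this subsection $\lambda=\lambda_1$, and we write $A$ and $S$ for $A_\lambda$ and $S_\lambda$. Let $I(u)=[N-u,N+u]$. We say that $N$ is *quiet at* $\omega$ if
$$\mu\big(I(K^8\omega)\big)\le(1+\delta)\,\mu\big(I(\omega/K^8)\big).$$
Let $\eta(\omega)$ be the probability that $N$ is not quiet at $\omega$.

**Lemma 6.** $\sum_\omega b_\omega\eta(\omega)\le\beta/9000$.

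*Proof.* The sequence $\varphi(j)=\ln\mu(I(2^j))$, $j\in\mathbb Z$, is nondecreasing and lies between $\ln\mu(N)$ and $0$. If $N$ is not quiet at some $\omega\in[2^j,2^{j+1})$, then
$$\varphi(j+129)-\varphi(j-128)\ge\ln(1+\delta)\ge\delta/2.$$
These differences, summed over all $j$, give at most $257\ln(1/\mu(N))$. Hence the number of such $j$ is at most $514\,\delta^{-1}\ln(1/\mu(N))$. By Lemma 1 and (4),
$$\sum_\omega b_\omega\eta(\omega)\le4\cdot514\cdot5dpL/\delta=10280\cdot10^{-8}\beta.\qquad\square$$

Put $\rho(\omega)=\eta(\omega)+7/K+\lambda+e^{-10}$. The next lemma says that, up to this error, neither $N$ nor a rare jump to the right increases the affinity for a shift to the left.

**Lemma 7.** *Let $\omega\in\Omega$ and $K^{-2}\le\omega/w\le K^7$. Let $N,F,U,V$ be independent, where $0\le F\le w/K$, the variable $U$ is uniform on $[0,w]$, $0\le V\le3Kw$, and $\Pr(V\ne0)\le1/K$. Then $Z=N+F+U+V$ satisfies*
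$$A(Z,-\omega)\le(1-\omega/w)_++\rho(\omega).$$
*If $V$ is identically zero, the same bound holds for $A(Z,\omega)$.*

*Proof.* The density of $F+U+V$ is $\kappa(z)=w^{-1}\Pr(0\le z-F-V\le w)$. It is at most $1/w$ everywhere, it is at least $1/(2w)$ on $[w/K,w]$, and it vanishes outside $[0,4Kw]$. The density of $Z$ is $h(z)=\sum_x\mu(x)\kappa(z-x)$.

Let $\mathcal E$ be the event that $N$ is quiet at $\omega$, $V=0$,
$$2w/K\le U\le w-2w/K,\qquad\text{and}\qquad U<\omega-2w/K.$$
Its complement has probability at most $\eta(\omega)+7/K+(1-\omega/w)_+$.

Suppose that $\mathcal E$ occurs, and put $I_0=I(\omega/K^8)$. For $x\in I_0$ we have $|N-x|\le w/K$, and so
$$U-w/K\le Z-x\le U+2w/K.$$
It follows that $Z-x\in[w/K,w]$, whence $h(Z)\ge\mu(I_0)/(2w)$. It also follows that $Z-\omega-x<0$, so the points of $I_0$ contribute nothing to $h(Z-\omega)$. Every point that does contribute is within $\omega+4Kw\le K^8\omega$ of $N$. Since $N$ is quiet, $h(Z-\omega)\le\delta\mu(I_0)/w$.

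Thus on $\mathcal E$ the ratio $r=h(Z-\omega)/h(Z)$ satisfies $r^\lambda\le(2\delta)^\lambda=e^{-10}$. Outside $\mathcal E$ we use $r^\lambda\le1+\lambda r$. As $\mathbf E\,r\le1$, the first claim follows.

If $V$ is identically zero, then $\kappa$ vanishes beyond $w+w/K$. Replace the last condition in $\mathcal E$ by $U>w-\omega+2w/K$. The bound on the probability is unchanged, and now $Z+\omega-x>w+w/K$ for all $x\in I_0$. The same argument applies to $h(Z+\omega)$. □

**Lemma 8.** $\Theta(\lambda_1)\ge\beta/400$.

*Proof.* For $j<J$ we have $\mathbf E\,r_j(s)^\lambda=A(Z_j,s)$. By (1), this quantity is nonincreasing in $j$. In particular, all terms of $S(s)$ are nonnegative.

Fix $\omega\in(y_l/K^3,\,y_lK^3]$ and put $y=y_l$, $w=y/K$, and $F=W_{2l+1}$. Then $0\le F\le8y/K^6\le y/K^5$, and
$$Z_{2l+1}=N+F,\qquad Z_{2l}=N+F+U_l,\qquad Z_{2l-1}=N+F+U_l+V_l.$$

We bound $S(-\omega)$ in three parts.

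(a) If $l>1$, then by (1) and (2) the terms with indices below $l$ sum to at most
$$1-A(Z_{2l-2},-\omega)\le1-A(U_{l-1},-\omega)\le K\omega/y_{l-1}\le K^{-2}.$$

(b) Lemma 7 gives $A(Z_{2l-1},-\omega)\le(1-\omega/w)_++\rho(\omega)$, while (1) and (2) give $A(Z_{2l},-\omega)\ge(1-\omega/w)_+$. So the term with index $l$ is at most $\rho(\omega)$.

(c) If $l<k$, the terms with indices above $l$ sum to at most $A(N+F,-\omega)$. Add an independent variable uniform on $[0,w']$, where $w'=y/K^4<\omega$. By (1), and by Lemma 7 with $w'$ in place of $w$, this sum is at most $\rho(\omega)$.

Altogether,
$$S(-\omega)\le K^{-2}+2\rho(\omega).$$

Now let $\omega$ be good. The density of $U_l+V_l$ is at least $(1-1/K)/w$ on $[0,w]$. It is at least $1/(3K^2w)$ on $[w,3y]$, and this interval contains $[\omega,\omega+w]$. Therefore, for large $d$,
$$A(Z_{2l-1},\omega)\ge A(U_l+V_l,\omega)\ge(1-1/K)(3K^2)^{-\lambda}\ge1/2.$$
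Since $\omega>w$, the second part of Lemma 7 gives $A(Z_{2l},\omega)\le\rho(\omega)$. Thus $S(\omega)\ge1/2-\rho(\omega)$ for good $\omega$, while $S(\omega)\ge0$ for all $\omega$.

Combining these estimates with (5) and Lemma 6, we get
$$\Theta(\lambda_1)\ge\beta\left(\frac1{192}-\frac1{K^2}-3\Big(\frac1{9000}+\frac7K+\lambda_1+e^{-10}\Big)\right)\ge\frac\beta{400}$$
for large $d$. □

### 3.4 Proof of the theorem

Apply Hadamard's three-circles theorem to $\Theta$ with the radii $\lambda_0<\lambda_1<e\lambda_1\le1$. Put
$$X=41p^{-1/2},\qquad Y=4\beta e^{2e\lambda_1L},\qquad T=\ln(e\lambda_1/\lambda_0)\le2\ln L.$$
Lemmas 5 and 8 give $\beta/400\le X^{1/T}Y^{1-1/T}$. Hence
$$X\ge Y\left(\frac{\beta}{400Y}\right)^{T}\ge\beta\left(\frac{e^{-2e\lambda_1L}}{1600}\right)^{2\ln L}\ge\beta\,e^{-C\sqrt{L\ln L}}.$$
On the other hand, the definitions of $p$ and $\delta$ give
$$X\le(d/\beta)^{1/2}e^{C\sqrt{L\ln L}}.$$
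Therefore $\beta^3\le d\,e^{C\sqrt{L\ln L}}$, and Theorem 1 is proved. □

### 3.5 Comparison with Bourgain's construction

Take all $b_\omega=1$ in Theorem 1, and use the upper bound of Proposition 2.

**Corollary 1.** *For $d\ge3$,*
$$d^{2/3}\exp\big(-C\sqrt{\ln d\,\ln\ln d}\,\big)\le\mathcal B(d)\le Cd^{2/3}.$$

Thus the construction of [Bou84] is optimal up to a factor of $d^{o(1)}$. The same construction shows that the exponent $1/3$ in Theorem 1 cannot be decreased.

## 4 THRESHOLD FUNCTIONS

Theorem 1 concerns integer frequencies and sums bounded on the whole line. Definition 1 allows real frequencies and constrains the sum at finitely many points only. The following lemma, proved in Appendix B, connects the two settings.

**Lemma 9.** *Let $n$ be sufficiently large and let $d=D(n,1/2)$. There is a sine sum with at most $3d\ln\ln n$ positive integer frequencies and positive coefficients such that the sum is bounded by $C$ and its coefficients add up to at least $c\ln n$.*

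**Theorem 2.** *For all sufficiently large $n$ and all $0<\varepsilon\le1/2$,*
$$(\ln n)^3\exp\big(-C\sqrt{\ln\ln n\,\ln\ln\ln n}\,\big)\le D(n,\varepsilon)\le C\varepsilon^{-2}(\ln n)^3.$$
*In particular, $D(n,\varepsilon)=(\ln n)^{3+o(1)}$ for every fixed $\varepsilon\le1/2$.*

*Proof.* The upper bound is Proposition 1. For the lower bound it suffices to consider $d=D(n,1/2)$. Let $d'\le3d\ln\ln n$ be the number of frequencies in the sum provided by Lemma 9. Parseval's identity shows that $d'\ge3$, and Proposition 1 shows that $\ln d'\le4\ln\ln n$. Theorem 1 gives
$$c\ln n\le(3d\ln\ln n)^{1/3}\exp\big(C\sqrt{\ln\ln n\,\ln\ln\ln n}\,\big).$$
Cubing this inequality completes the proof. □

## Appendix A: Proof of Lemma 4

Write $H=\sum_{q\ge0}P_q$, where $P_q$ is a homogeneous polynomial of degree $q$. Cauchy's estimate gives $|P_q(z)|\le Xa^{-q}$ for $\|z\|_\infty\le1$. By the polarization formula, the symmetric $q$-linear form $B_q$ associated with $P_q$ has norm at most $(q^q/q!)Xa^{-q}\le X(e/a)^q$ with respect to $\|\cdot\|_\infty$.

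Let $e_j=\mathbf 1_j-\mathbf 1_{j-1}$. For $q\ge1$,
$$P_q(\mathbf 1_j)-P_q(\mathbf 1_{j-1})=\sum_{m=0}^{q-1}B_q(e_j,\underbrace{\mathbf 1_j,\dots,\mathbf 1_j}_{m},\underbrace{\mathbf 1_{j-1},\dots,\mathbf 1_{j-1}}_{q-1-m}).\tag{6}$$

Let $\gamma_\nu$, $-J<\nu\le J$, be the Fourier coefficients of the indicator of $\{0,\dots,J-1\}$ modulo $2J$. Then $\gamma_0=1/2$ and $|\gamma_\nu|\le1/(2|\nu|)$ for $\nu\ne0$, so that $\sum|\gamma_\nu|\le\Gamma:=2+\ln J$. With $\zeta=e^{\pi i/J}$ and $\chi_\nu=(\zeta^{-\nu l})_{l=1}^J$, we have
$$\mathbf 1_j=\sum_\nu\gamma_\nu\zeta^{\nu j}\chi_\nu\qquad(0\le j\le J).$$

Take arbitrary complex numbers $u_j$ of modulus $1$. Substitute the last expansion into the $m$th term of (6), multiply by $u_j$, and sum over $j$. The result is a linear combination of the numbers
$$B_q\Big(\sum_ju_j\zeta^{j(\nu_1+\dots+\nu_{q-1})}e_j,\ \chi_{\nu_1},\dots,\chi_{\nu_{q-1}}\Big),$$
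and the moduli of its coefficients add up to at most $\Gamma^{q-1}$. Every argument of $B_q$ here has norm $1$. Since the $u_j$ are arbitrary,
$$\sum_j|P_q(\mathbf 1_j)-P_q(\mathbf 1_{j-1})|\le q\,\Gamma^{q-1}X(e/a)^q.$$
Multiplying by $|\lambda|^q$ and summing over $q$ gives at most $(X/\Gamma)\sum_qq2^{-q}\le X$. □

## Appendix B: Proof of Lemma 9

Let $F(z)=\sum_\omega b_\omega\sin\omega z$ be a sum with $d$ frequencies as in Definition 1, so that $1/2\le F(z)\le3/2$ for integers $0<z<n$. Taking $z=1$ gives $\sum b_\omega\sin\omega\le3/2$. Since $|\sin\omega z|\le|z|\sin\omega$, it follows that $|F(z)|\le3|z|/2$ for all integers $z$.

We first pass to a real variable. Let $\phi(x)$ be the probability density proportional to $(\sin(\pi x/4)/x)^4$. Its Fourier transform $\widehat\phi$ is nonnegative, Lipschitz, and supported on $[-\pi,\pi]$. Poisson summation gives $\sum_{z\in\mathbb Z}\phi(x-z)=1$ and
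$$F_1(x):=\sum_{z\in\mathbb Z}F(z)\phi(x-z)=\sum_\omega b'_\omega\sin\omega x,\qquad b'_\omega=b_\omega\widehat\phi(\omega)\ge0.$$
Since $\omega\widehat\phi(\omega)\le C\sin\omega$ on $(0,\pi)$, we have $|F_1'|\le C$ everywhere. Since $\phi(x)=O(x^{-4})$, there is an absolute constant $x_0$ such that, for large $n$,
$$|F_1(x)|\le2\quad(|x|\le n/2),\qquad F_1(x)\ge1/4\quad(x_0\le x\le n/2).$$

Next we make the function periodic. Put $P=\sqrt n$ and
$$f(\theta)=\sum_{m\in\mathbb Z}F_1\big(P(\theta+2\pi m)\big)\,e^{-(\theta+2\pi m)^2/2}.$$
The terms with $|\theta+2\pi m|>P/2$ contribute $o(1)$, because $|F_1(x)|\le C|x|$. Thus $f$ is odd, $|f|\le C$, and $|f'|\le CP$. For $x_0/P\le\theta\le1$, the term with $m=0$ is at least $e^{-1/2}/4$, and the moduli of the others add up to less than $10^{-4}$. Hence $f\ge1/8$ on this interval.

By Poisson summation, $f(\theta)=\sum_{\nu\ge1}a_\nu\sin\nu\theta$, where
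$$a_\nu=\frac1{\sqrt{2\pi}}\sum_\omega b'_\omega\,g_{P\omega}(\nu),\qquad g_w(\nu)=e^{-(\nu-w)^2/2}\big(1-e^{-2\nu w}\big)>0.$$
The sum of the coefficients is
$$\alpha=\sum_\nu a_\nu=\frac1\pi\int_0^\pi f(\theta)\cot\frac\theta2\,d\theta.$$
The integrals over $[0,x_0/P]$ and $[1,\pi]$ are $O(1)$. Therefore $c\ln n\le\alpha\le C\ln n$.

It remains to make the sum sparse. For $w>0$ let $\nu_0=\lceil w\rceil$. The concavity of $1-e^{-t}$ and the inequality $\nu/\nu_0\le1+|\nu-w|$ give
$$g_w(\nu)\le e^{1/2}(1+|\nu-w|)\,e^{-(\nu-w)^2/2}\,g_w(\nu_0).$$
So, for large $n$, the terms with $|\nu-w|>\ln\ln n$ make up at most a fraction $1/\ln n$ of $\sum_\nu g_w(\nu)$, uniformly in $w$. Delete these terms for each $w=P\omega$. This changes both $f$ and $\alpha$ by at most $\alpha/\ln n\le C$. At most $d(2\ln\ln n+1)$ frequencies remain, and their coefficients are positive. □
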